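# The price of missing timestamps in online generalized Nash equilibrium learning for multi-cluster games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online generalized Nash equilibrium (GNE) learning in strongly monotone multi-cluster games when delayed feedback does not say which round it belongs to. Let $U$ bound each agent's backlog, let $\Phi$ bound the path length of the equilibria, and let $V$ bound the total amount of the shared resources that agents borrow from one another at equilibrium. Without timestamps, the minimax order of regret and constraint violation over $T$ rounds is shown to be $\min\{T,U(1+\Phi)+V\}$. With timestamps, the term $V$ disappears. For $\Phi\ge1$, the minimax tracking error has order $\min\{T,\sqrt{T(U\Phi+V)}\}$ without timestamps and $\min\{T,U\Phi\}$ with them. The timestamp-free rates are attained by an explicit distributed algorithm that communicates once per round and knows none of $T$, $\Phi$ and $V$. At the cost of a factor $\log^2T$, the result extends to vector decisions, and slowly varying borrowing is charged only for its variation.

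## I. Introduction

In a multi-cluster game, agents cooperate within their clusters, while the clusters compete and share limited resources. When costs and constraints change over time, the agents must follow a moving equilibrium using past information. Distributed algorithms for online GNE learning are given in [2], [3]. Liu, Wen, Fang, Huang and Chen [1] formulate the multi-cluster problem with heterogeneous, time-varying feedback delays.

The algorithm of [1] has a curious feature. Every agent forms a set of feedback timestamps, but the updates only sum over this set, so the timestamps themselves are never read. This raises the question of the present paper: *what is lost when the agents cannot tell which of their functions belong to the same round?*

For a single learner, delayed gradient methods achieve the standard static regret bounds without timestamps [4], [5]. Dynamic regret under arbitrary delays is studied in [6], [7], with bounds of square-root type in the horizon and the path length. For distributed strongly convex optimization, bounds linear in the path length are obtained in [8] with an additional gradient-variation term, and in [9] with several communication steps per round. Neither of these two works has delays or coupled constraints. A GNE depends on which functions of different agents occur together, and the cost of not knowing this does not appear to have been studied.

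The main contribution is to determine this cost. For $\Phi\ge1$ and $U\Phi+V\le T$, the minimax rates are as follows. The first row is an elementary baseline.

| Feedback | Regret and violation | Tracking error |
|---|---|---|
| With timestamps | $\Theta(U\Phi)$ | $\Theta(U\Phi)$ |
| Without timestamps | $\Theta(U\Phi+V)$ | $\Theta(\sqrt{T(U\Phi+V)})$ |

The quantity bounded by $V$ comes from [1] itself. It is the agent-wise constraint violation of that paper, evaluated along the equilibrium path. When it is linear in $T$, learning without timestamps can be impossible even though the equilibrium never moves. When it is zero, regret of order $U(1+\Phi)$ is attainable, whereas the regret bound stated in [1] is never below $T^{3/4}$.

Several known tools are used. The algorithm combines an exact penalty, dynamic average consensus [10], and the play operator of hysteresis theory [11], whose variation-reducing property is classical. Trading loss against movement follows [12], the scalar learner is related to [13], and delays are also treated as movement costs in [7]. The new step is to show that reordering and consensus errors can be filtered out while preserving a small-loss bound, which strong monotonicity then turns into a bound for the game.

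Section II formulates the problem and Section III develops the algorithm. Section IV states the results, Section V works out the hard instances, and Section VI concludes. The proofs are in the Appendix.

**Notation.** Write $[T]=\{1,\dots,T\}$. The Euclidean norm is $\|\cdot\|$, the componentwise positive part is $[\cdot]_+$, the projection onto $X$ is $\mathcal P_X$, and $\mathbf e_i$ is the $i$th unit vector. A prime on a function denotes its right derivative. Sums over $t$ run over $[T]$ unless otherwise indicated. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the network, the decision sets and the regularity constants, but not on $T$, $U$, $\Phi$ or $V$.

## II. Problem Formulation

There are $N$ clusters. Cluster $i$ has $n_i$ agents $(i,j)$ and a compact interval $\Omega_i$ of length at most $D$. Let $n=\sum_i n_i$.

In round $t$, agent $(i,j)$ plays $x_{ij,t}\in\Omega_i$. It has a cost $f^t_{ij}(x_{ij,t},x_{-i,t})$, where $x_{-i,t}$ collects the decisions in the other clusters, and a constraint function $g^t_{ij}:\Omega_i\to\mathbb R^m$. Cluster $i$ minimizes $\sum_jf^t_{ij}$, subject to agreement among its members and to $\sum_{i,j}g^t_{ij}(x_{ij,t})\le0$.

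A profile with agreement in every cluster is identified with a point $x\in\Omega=\prod_i\Omega_i$. Put
$$
F^t_{ij}(x)=\partial_{x_i}f^t_{ij}(x_i,x_{-i}),\qquad F^t(x)=\Big(\sum_jF^t_{ij}(x)\Big)_{i\in[N]},\qquad g^t(x)=\sum_{i,j}g^t_{ij}(x_i).
$$

**Definition 1 (vGNE).** The variational GNE of round $t$ is the point $x_t^*\in\Omega$ with $g^t(x^*_t)\le0$ such that $\langle F^t(x_t^*),x-x_t^*\rangle\ge0$ for all $x\in\Omega$ with $g^t(x)\le0$.

**Assumption 1 (Regularity).** Each $f^t_{ij}$ is convex and differentiable in its first argument. On $\Omega$, $F^t_{ij}$ is $l$-Lipschitz and bounded by $G$ in norm. Each $g^t_{ij}$ is componentwise convex and $G$-Lipschitz.

**Assumption 2 (Strong monotonicity).** Each $F^t$ is $\sigma$-strongly monotone on $\Omega$.

**Assumption 3 (Bounded multipliers).** The vGNE exists and has a multiplier $\mu_t^*\ge0$ with $\|\mu_t^*\|\le\vartheta$, that is,
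$$
\langle F^t(x_t^*),x-x_t^*\rangle+(\mu_t^*)^\top g^t(x)\ge0\qquad\text{for all }x\in\Omega. \tag{1}
$$

**Assumption 4 (Connectivity).** The mixing matrix $W$ of the whole network and the mixing matrices $W_i$ of the clusters are doubly stochastic. Each lies within $\lambda<1$ of the corresponding averaging matrix in spectral norm.

After playing in round $t$, agent $(i,j)$ receives the pairs $(f^s_{ij},g^s_{ij})$ for $s\in\mathcal S_{ij,t}\subseteq[t]$. These sets are disjoint for different $t$. The agent's backlog is $\mathcal U_{ij,t}=[t]\setminus\bigcup_{r\le t}\mathcal S_{ij,r}$.

**Assumption 5 (Backlog).** There is an integer $U\ge1$ such that $|\mathcal U_{ij,t}|\le U$ for all agents and all $t\in[T]$.

The set $\Omega$, the cluster sizes and the constants in these assumptions are known to the agents. The further conditions of [1] on batch sizes and total delay are not needed.

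**Definition 2 (Timestamp-free algorithm).** An algorithm is timestamp-free if it depends on the feedback only through the unordered multisets $\{(f^s_{ij},g^s_{ij}):s\in\mathcal S_{ij,t}\}$. It may know who received each multiset and when, but it is not told the indices $s$.

Following [1], define the system-wise regret, the individual regret and the agent-wise violation by
$$
\mathcal R(T)=\sum_{t,i,j}\big(f^t_{ij}(x_{ij,t},x^*_{-i,t})-f^t_{ij}(x^*_t)\big),\qquad
\mathcal R_{ij}(T)=\sum_{t,k}\big(f^t_{ik}(x_{ij,t},x^*_{-i,t})-f^t_{ik}(x^*_t)\big),
$$
$$
\mathcal{CV}(T)=\Big\|\sum_{t,i,j}[g^t_{ij}(x_{ij,t})]_+\Big\|.
$$
The violation of the coupled constraint itself and the tracking error are
$$
\mathcal{CV}^\circ(T)=\sum_t\Big\|\Big[\sum_{i,j}g^t_{ij}(x_{ij,t})\Big]_+\Big\|,\qquad
\mathcal E(T)=\sum_{t,i,j}\|x_{ij,t}-x^*_{i,t}\|.
$$
An instance is measured by
$$
\Phi_T=\sum_{t<T}\sum_i\|x^*_{i,t+1}-x^*_{i,t}\|,\qquad V_T=\sum_{t,i,j}\big\|[g^t_{ij}(x^*_{i,t})]_+\big\|.
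$$

**Remark 1.** If $g^t_{ij}$ is consumption minus endowment, then $V_T$ is the volume borrowed at equilibrium. Up to a factor $\sqrt m$, it equals $\mathcal{CV}(T)$ for agents who always play the vGNE. It vanishes when there are no coupled constraints.

## III. Algorithm Development

Without timestamps, no single round can be reconstructed. The sum of all rounds so far is still known up to the backlog, and the algorithm uses only this sum.

Let $p^t_{ij}(\xi)=\|[g^t_{ij}(\xi)]_+\|$, which is convex and $G$-Lipschitz. For an anchor $x\in\Omega$, define on $\Omega_i$ the surrogate
$$
h^s_{ij}(\xi;x)=F^s_{ij}(x)\,\xi+(\vartheta+1)p^s_{ij}(\xi)+\frac{\sigma}{2n_i}(\xi-x_i)^2. \tag{2}
$$
It is convex and $B$-Lipschitz, where $B=(\vartheta+2)G+\sigma D$. Set
$$
\kappa=\max\Big\{1,\frac{nl}{\sigma}\Big\},\qquad
\rho=\frac{3n^2U\,(B+(l+\sigma)D)}{1-\lambda},\qquad
\eta=\frac1{12H\kappa^2\rho}. \tag{3}
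$$
Here $H=2$. A larger value is used only for Theorem 3.

**Algorithm 1 (Dead-zone aggregation, for agent $(i,j)$).**

*Initialize* the functions $A_{ij,0}=O_{ij,0}=0$ and $q_{ij,1}=1/2$ on $\Omega_i$. Let $y_{ij,1}$ be the midpoint of $\Omega_i$ and $z_{ij,1}$ the center of $\Omega$.

*For* $t=1,2,\dots$:

1. Set $\hat x_{ij,t}=\mathcal P_\Omega(z_{ij,t})$ and play its $i$th coordinate.
2. Receive the feedback, and exchange $A_{ij,t-1}$ and $z_{ij,t}$ with the neighbors.
3. Update, for $\xi$ in the interior of $\Omega_i$,

$$
A_{ij,t}=\sum_k[W_i]_{jk}A_{ik,t-1}+n_i\sum_{s\in\mathcal S_{ij,t}}h^s_{ij}(\,\cdot\,;\hat x_{ij,t}), \tag{4}
$$
$$
O_{ij,t}(\xi)=\mathcal P_{[A'_{ij,t}(\xi)-\rho,\;A'_{ij,t}(\xi)+\rho]}\big(O_{ij,t-1}(\xi)\big), \tag{5}
$$
$$
q_{ij,t+1}(\xi)=\mathcal P_{[0,1]}\big(q_{ij,t}(\xi)-\eta\,(O_{ij,t}(\xi)-O_{ij,t-1}(\xi))\big), \tag{6}
$$
$$
y_{ij,t+1}=\min\Omega_i+\int_{\Omega_i}q_{ij,t+1}(\xi)\,d\xi, \tag{7}
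$$
$$
z_{ij,t+1}=\sum_{i',j'}[W]_{ij}^{i'j'}z_{i'j',t}+\frac n{n_i}(y_{ij,t+1}-y_{ij,t})\,\mathbf e_i. \tag{8}
$$

Step (4) estimates the cluster's cumulative surrogate. Step (5) is the play operator, which ignores fluctuations that reordering could have caused. The number $q_{ij,t}(\xi)$ is a vote for placing the decision above $\xi$, and (7) turns the votes into a proposal. Step (8) tracks the average proposal of every cluster.

**Remark 2.** Algorithm 1 is timestamp-free and uses only partial-decision information. Its messages contain functions of one variable, so they are larger than those of [1]. If $T$ is known, each surrogate may be replaced by its linear interpolant on a uniform grid with $T$ cells. This preserves convexity and Lipschitz bounds and changes the sums of surrogate values by $\mathcal O(1)$, so Theorem 1 is unaffected.

## IV. Main Results

The first lemma concerns steps (5)–(7) for one agent, whose indices are dropped.

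**Lemma 1.** Let $h_1,\dots,h_T$ be convex Lipschitz functions on an interval $I$ of length at most $D$. Suppose that $A_t-\sum_{s\le t}h_s$ is $\rho$-Lipschitz for every $t$, and that $\eta\rho\le1/4$. For any $u_1,\dots,u_T\in I$, put
$$
M=\sum_t\big(h_t(u_t)-\min_Ih_t\big),\qquad P=D+\sum_{t<T}\|u_{t+1}-u_t\|.
$$
Then, with $H=2$,
$$
\sum_t\|y_{t+1}-y_t\|\le H(\eta M+P), \tag{9}
$$
$$
\sum_t\big(h_t(y_{t+1})-h_t(u_t)\big)\le2H\eta\rho M+2P/\eta. \tag{10}
$$

*Proof.* See Appendix A.

Let $\bar y_t\in\Omega$ have coordinates $\bar y_{i,t}=n_i^{-1}\sum_jy_{ij,t}$. Put $\tilde x^s_{ij}=\hat x_{ij,t}$ if $s\in\mathcal S_{ij,t}$ for some $t\le T$, and $\tilde x^s_{ij}=\bar y_s$ otherwise. Define
$$
h^s_i=\sum_jh^s_{ij}(\,\cdot\,;\tilde x^s_{ij}),\qquad e_t=\Big(\sum_{i,j}\|z_{ij,t}-\bar y_t\|^2\Big)^{1/2},
$$
$$
Y=\sum_{t,i,j}\frac{\|y_{ij,t+1}-y_{ij,t}\|}{n_i},\qquad Z=\sum_{t,i,j}\|\tilde x^t_{ij}-\bar y_t\|.
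$$
The next lemma shows that every error due to delay or communication either fits in the dead zone or is bounded by the movement $Y$.

**Lemma 2.** Let Assumptions 1–5 hold. Then $A_{ij,t}-\sum_{s\le t}h^s_i$ is $\rho$-Lipschitz for all $i,j,t$. Moreover,
$$
nB\sum_te_t\le\rho Y,\qquad (l+\sigma)DZ+nBY\le\rho Y. \tag{11}
$$

*Proof.* See Appendix B.

Write $p^t(x)=\sum_{i,j}p^t_{ij}(x_i)$ and $d_t=\bar y_t-x_t^*$. Since $\|[g^t(x)]_+\|\le p^t(x)$, inequality (1) gives
$$
\Gamma_t(x):=\langle F^t(x^*_t),x-x^*_t\rangle+\vartheta p^t(x)\ge0\qquad\text{on }\Omega. \tag{12}
$$

**Lemma 3.** Let Assumptions 1–5 hold, and put $\tilde V=(\vartheta+1)V_T$ and $P=ND+\Phi_T$. Then
$$
Q:=\sum_t\Big(\Gamma_t(\bar y_t)+p^t(\bar y_t)+\frac\sigma2\|d_t\|^2\Big)\le3\tilde V+51\kappa^2H\rho P,\qquad
\rho Y\le\tilde V+10\kappa^2H\rho P.
$$

*Proof.* See Appendix C.

**Theorem 1.** Suppose Assumptions 1–5 hold. Under Algorithm 1, each of
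$$
\mathcal R(T),\quad\mathcal R_{ij}(T),\quad\mathcal{CV}(T),\quad\mathcal{CV}^\circ(T),\quad\mathcal E(T)^2/T
$$
is at most $\mathcal O\big(U(1+\Phi_T)+V_T\big)$.

*Proof.* See Appendix D.

For the converse, fix any network with $N\ge2$ and $n_1\ge2$. Let $\mathcal C(U,\Phi,V)$ be the class of instances with $\Phi_T\le\Phi$ and $V_T\le V$ that satisfy Assumptions 1–5 with $\Omega_i=[-2,2]$, $m=l=\sigma=1$, $G=4$ and $\vartheta=2$. Since infeasible play can make the regret negative, regret and violation are bounded from below jointly.

**Theorem 2.** Let $\Phi,V\ge0$. Every timestamp-free algorithm, even a centralized and randomized one, satisfies
$$
\sup_{\mathcal C(U,\Phi,V)}\mathbb E\big[\mathcal R(T)+2\,\mathcal{CV}^\circ(T)\big]\ge\frac1{32}\min\{T,\;U(1+\Phi)+V\},
$$
$$
\sup_{\mathcal C(U,\Phi,V)}\mathbb E\,\mathcal E(T)\ge\frac16\min\Big\{T,\;\sqrt{T(U\Phi+V)}\Big\}.
$$

*Proof.* See Appendix E.

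**Corollary 1.** The minimax values over $\mathcal C(U,\Phi,V)$ are as follows.

1. Without timestamps, $\mathbb E[\mathcal R+2\,\mathcal{CV}^\circ]$ has value $\Theta(\min\{T,U(1+\Phi)+V\})$. For $\Phi\ge1$, $\mathbb E\,\mathcal E$ has value $\Theta(\min\{T,\sqrt{T(U\Phi+V)}\})$.
2. With timestamps, both have value $\Theta(\min\{T,U(1+\Phi)\})$.

*Proof.* See Appendix F.

**Remark 3.** In the notation of [1], let $U=\mathcal O(T^u)$ and $\Phi_T=\mathcal O(T^\phi)$ with $u+\phi<1$. If $V_T=\mathcal O(T^{u+\phi})$, the optimal regret is $T^{u+\phi}$ and the optimal tracking error is $T^{(1+u+\phi)/2}$. The latter is the first of the six powers of $T$ in [1, Lemma 5]. Thus that term is forced by the absence of timestamps, and the other five can be avoided.

**Remark 4.** The algorithm of [1] is timestamp-free, and Example 1 below with $\varepsilon=1$ meets the assumptions of that paper. Since $\mathcal{CV}\ge\mathcal{CV}^\circ$ for $m=1$, the sublinear bounds of [1, Theorem 1] cannot hold without a further hypothesis. In that proof, Lemma 3 of [1] is established for nonnegative multipliers and then applied to a nonpositive one. No result of [1] is used here.

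A persistently active constraint usually makes $V_T$ linear in $T$. The last result shows that steady borrowing can nevertheless be learned. Suppose $\|g^t_{ij}\|\le K$ for a known $K$, and define the set of transfers
$$
\mathcal B=\Big\{(b_{ij}):b_{ij}\in\mathbb R^m,\ \|b_{ij}\|\le2K,\ \sum_{i,j}b_{ij}=0\Big\}.
$$
Let
$$
V_T^\sharp=\min_{b_1,\dots,b_T\in\mathcal B}\Big\{\sum_{t,i,j}\big\|[g^t_{ij}(x^*_{i,t})-b_{ij,t}]_+\big\|+U\sum_{t<T}\|b_{t+1}-b_t\|\Big\}.
$$

**Theorem 3.** Let the $\Omega_i$ be compact convex sets of any fixed dimensions. Suppose Assumptions 1–5 hold and $\|g^t_{ij}\|\le K$. For each $T\ge2$, there is a deterministic timestamp-free algorithm with one exchange per round for which $\mathcal R(T)$, $\mathcal{CV}^\circ(T)$ and $\mathcal E(T)^2/T$ are at most
$$
\mathcal O\big((U(1+\Phi_T)+V_T^\sharp)\log^2T\big).
$$

*Proof.* See Appendix G.

**Remark 5.** Since $V_T^\sharp\le V_T$, Theorem 2 shows that this bound is minimax optimal up to the logarithmic factor for regret and violation. If the constraint functions do not depend on $t$, the choice $b_{ij,t}=g_{ij}(x^*_{i,t})-g(x_t^*)/n$ gives $V_T^\sharp\le\sqrt n\,GU\Phi_T$. Timestamps then improve regret and violation by at most a factor $\log^2T$. The algorithm of Theorem 3 uses a grid of size exponential in the dimension, so it establishes attainability rather than a practical method.

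## V. Worked Examples

Each example consists of two instances that give every agent identical unlabeled feedback but have different equilibria. Unless stated otherwise, an agent has cost $\xi^2/(2n_i)$, constraint function $0$, and $\mathcal S_{ij,t}=\{t\}$.

**Example 1 (Buyers and sellers).** Fix $\varepsilon\in(0,1]$. In each round, each of clusters 1 and 2 has one of two roles, shared by all its agents:
$$
\text{buyer: } f=\frac{(\xi-2\varepsilon)^2}{2n_i},\quad g=\frac{\varepsilon\xi}{n_i};\qquad\qquad
\text{seller: } f=\frac{\xi^2}{2n_i},\quad g=-\frac{\varepsilon\xi}{n_i}.
$$
At multiplier $\mu$, a buyer chooses $(2-\mu)\varepsilon$ and a seller chooses $\mu\varepsilon$. The equilibria are therefore as follows.

| Roles | $(x_1^*,x_2^*)$ | $\mu^*$ | Contribution to $V_T$ |
|---|---|---|---|
| Two buyers | $(0,0)$ | $2$ | $0$ |
| Two sellers | $(0,0)$ | $0$ | $0$ |
| One of each | $(\varepsilon,\varepsilon)$ | $1$ | $\varepsilon^2$ |

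Cluster 1 buys in odd rounds and sells in even rounds. Cluster 2 receives nothing in round 1.

- In instance I, cluster 2 has the same role as cluster 1, and $\mathcal S_{2j,t}=\{t-1\}$ for $t\ge2$.
- In instance II, it has the opposite role, with $\mathcal S_{2j,t}=\{t\}$ for even $t$ and $\mathcal S_{2j,t}=\{t-2\}$ for odd $t\ge3$.

In both instances, cluster 2 receives the buyer's functions at even times and the seller's functions at odd times $t\ge3$. Both have backlog at most one and $\Phi_T=0$. However, $x^*_{1,t}\equiv0$ in instance I, while $x^*_{1,t}\equiv\varepsilon$ and $V_T=\varepsilon^2T$ in instance II.

**Example 2 (A hidden drift within a cluster).** Here all constraint functions equal $-1$, so $V_T=0$. Fix an integer $r\ge1$. Let $\varphi(0)=0$, and let $\varphi$ alternately rise for $r$ steps and fall for $r$ steps, by $1/r$ per step. Divide time into blocks of $U$ rounds, and define for $k\ge1$:

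| | Block $2k-1$ | Block $2k$ |
|---|---|---|
| $a^{\rm I}_t$ | $\varphi(k-1)$ | $-\varphi(k)$ |
| $a^{\rm II}_t$ | $\varphi(k)$ | $-\varphi(k-1)$ |

Add $a^{\rm I}_t\xi$ to the cost of agent $(1,2)$ in both instances. Add $-a^{\rm I}_t\xi$ to the cost of agent $(1,1)$ in instance I, and $-a^{\rm II}_t\xi$ in instance II.

Then $x^*_{1,t}\equiv0$ in instance I. In instance II, $x^*_{1,t}=a_t^{\rm II}-a_t^{\rm I}=\pm1/r$. The sign changes every $2Ur$ rounds, so $\Phi_T\le T/(Ur^2)$.

Agent $(1,1)$ receives nothing during block 1. Afterwards it receives one function per round, with the order inside each block preserved.

- In instance I, block 1 is delivered during block 2, the other odd blocks are delivered at once, and the even blocks arrive two blocks late.
- In instance II, the even blocks are delivered at once and the odd blocks arrive two blocks late.

In both instances, the received coefficient is $-\varphi(k-1)$ during block $2k$ and $\varphi(k)$ during block $2k+1$. The backlog is $\min\{t,U\}$.

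## VI. Conclusion

The cost of learning a GNE without timestamps has been determined for the multi-cluster model of [1]. For regret and violation, it is the volume of resources borrowed at equilibrium. For the tracking error, there is a square-root loss even without coupled constraints. It remains open whether the logarithms in Theorem 3 can be removed, and whether Theorem 1 can be attained with messages of constant size.

## Appendix

### A. Proof of Lemma 1

Fix an interior point $\xi$ of $I$ and suppress it from the notation. Put
$$
a_t=h_t'(\xi),\qquad o_t=O_t-O_{t-1},\qquad\delta_t=\sum_{s\le t}a_s-O_t,\qquad\chi_t=\mathbf 1\{\xi<u_t\},
$$
$$
\pi=1+\sum_{t<T}|\chi_{t+1}-\chi_t|,\qquad\nu=\sum_t|q_{t+1}-q_t|.
$$
Both $O_t$ and $\sum_{s\le t}a_s$ lie within $\rho$ of $A'_t$, so $|\delta_t|\le2\rho$. Summation by parts gives, for any real sequence $(c_t)$,
$$
\Big|\sum_t(a_t-o_t)c_t\Big|\le2\rho\Big(|c_T|+\sum_{t<T}|c_{t+1}-c_t|\Big). \tag{13}
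$$
If $o_t>0$, then $O_t=A_t'-\rho$ and hence $\delta_t\ge0$. Likewise, $o_t<0$ implies $\delta_t\le0$. Therefore
$$
|\delta_t|+|o_t|=|\delta_t+o_t|=|\delta_{t-1}+a_t|\le|\delta_{t-1}|+|a_t|,
$$
and summing yields $\sum_t|o_t|\le\sum_t|a_t|$.

Let $\ell(a,\chi)=|a|/2+a(\chi-1/2)$. This equals $[a]_+$ for $\chi=1$ and $[-a]_+$ for $\chi=0$. With $\Lambda=\sum_t\ell(a_t,\chi_t)$, the last inequality and (13) give
$$
\sum_t\ell(o_t,\chi_t)\le\Lambda+2\rho\pi.
$$
A step of (6) either moves toward $\chi_t$, or moves away from it by at most $\eta\ell(o_t,\chi_t)$. In both cases,
$$
|q_{t+1}-q_t|+|q_{t+1}-\chi_t|-|q_t-\chi_t|\le2\eta\ell(o_t,\chi_t).
$$
Summing and using $\eta\rho\le1/4$, one obtains
$$
\nu\le2\eta(\Lambda+2\rho\pi)+\pi\le2\eta\Lambda+2\pi. \tag{14}
$$

The projection inequality for (6) gives
$$
2\eta\,o_t(q_{t+1}-\chi_t)\le(q_t-\chi_t)^2-(q_{t+1}-\chi_t)^2,
$$
and the right-hand sides sum to at most $\pi$. By (13) and (14),
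$$
\sum_ta_t(q_{t+1}-\chi_t)\le\frac\pi{2\eta}+2\rho(\pi+\nu)\le4\eta\rho\Lambda+\frac{2\pi}\eta. \tag{15}
$$

Now integrate over $\xi$. One has $\int\pi\le P$, and $\int\Lambda=M$ because each $h_t'$ is nondecreasing. Thus (14) gives (9). Next, $q_{t+1}$ takes values in $[0,1]$ and has the same integral as $\mathbf 1\{\xi<y_{t+1}\}$. Since $h_t'$ is nondecreasing, $\int h_t'q_{t+1}\ge\int h_t'\mathbf 1\{\xi<y_{t+1}\}$. Hence
$$
\int h_t'\,(q_{t+1}-\chi_t)\ge h_t(y_{t+1})-h_t(u_t),
$$
and (15) gives (10). ∎

### B. Proof of Lemma 2

Since $\mathcal S_{ij,t}\subseteq\mathcal U_{ij,t-1}\cup\{t\}$, one has $|\mathcal S_{ij,t}|\le2U$. The function $c_{ij,t}=\sum_{s\in\mathcal S_{ij,t}}h^s_{ij}(\cdot;\hat x_{ij,t})$ is therefore $2UB$-Lipschitz. Unrolling (4) gives
$$
A_{ij,t}-\sum_{s\le t}h_i^s=n_i\sum_{r\le t}\sum_k\Big([W_i^{t-r}]_{jk}-\frac1{n_i}\Big)c_{ik,r}-\sum_k\sum_{s\in\mathcal U_{ik,t}}h^s_{ik}(\cdot;\tilde x^s_{ik}).
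$$
By Assumption 4, $\sum_k|[W_i^r]_{jk}-1/n_i|\le\sqrt{n_i}\,\lambda^r$. The Lipschitz constant of the right-hand side is thus at most $2n^{3/2}UB/(1-\lambda)+nUB\le\rho$.

By (8) and double stochasticity, the average of the $z_{ij,t}$ over all agents is $\bar y_t$. Also, $e_1=0$ and
$$
e_{t+1}\le\lambda e_t+n\sum_{i,j}\frac{\|y_{ij,t+1}-y_{ij,t}\|}{n_i}.
$$
Hence $\sum_te_t\le nY/(1-\lambda)$, which gives the first part of (11).

Nonexpansiveness of the projection gives $\|\hat x_{ij,t}-\bar y_t\|\le e_t$. So, for $s\in\mathcal S_{ij,t}$,
$$
\|\tilde x^s_{ij}-\bar y_s\|\le e_t+\sum_{r=s}^{t-1}\|\bar y_{r+1}-\bar y_r\|.
$$
For a fixed agent, the $r$th increment occurs only for $s\in\mathcal U_{ij,r}$, hence at most $U$ times. Undelivered rounds contribute nothing to $Z$, and $\sum_r\|\bar y_{r+1}-\bar y_r\|\le Y$. Consequently,
$$
Z\le2nU\sum_te_t+nUY\le\frac{3n^2UY}{1-\lambda}.
$$
The second part of (11) now follows from (3). ∎

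### C. Proof of Lemma 3

Write $h^t(x)=\sum_ih^t_i(x_i)$, and put
$$
M=\sum_t\big(h^t(x_t^*)-\min_\Omega h^t\big),\qquad\gamma=H\eta\rho=\frac1{12\kappa^2}.
$$
By Lemma 2, Lemma 1 applies to each agent $(i,j)$ with $h_t=h_i^t$ and $u_t=x^*_{i,t}$. That lemma holds for arbitrary sequences, so the dependence of $h_i^t$ on later iterates causes no difficulty. Average its conclusions over $j$, use convexity, and sum over $i$. Replacing $\bar y_{t+1}$ by $\bar y_t$ costs at most $nBY$ in total. This yields
$$
\rho Y\le\gamma M+H\rho P, \tag{16}
$$
$$
\sum_t\big(h^t(\bar y_t)-h^t(x_t^*)\big)\le nBY+2\gamma M+24\kappa^2H\rho P. \tag{17}
$$

Compare $h^t$ with the surrogate whose anchors all equal $\bar y_t$:
$$
\psi^t(x)=\langle F^t(\bar y_t),x\rangle+(\vartheta+1)p^t(x)+\frac\sigma2\|x-\bar y_t\|^2.
$$
The difference $h^t-\psi^t$ is affine, with gradient of norm at most $(l+\sigma)\sum_{i,j}\|\tilde x^t_{ij}-\bar y_t\|$. Coordinatewise, the same bound holds for the $\ell_1$ norm of the gradient. The oscillations of these differences on $\Omega$ therefore sum to at most $(l+\sigma)DZ$.

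Let $w_t=F^t(\bar y_t)-F^t(x_t^*)$. Expanding the square gives
$$
\psi^t(x)-\psi^t(x_t^*)=\Gamma_t(x)+p^t(x)-(\vartheta+1)p^t(x_t^*)+\langle w_t-\sigma d_t,x-x_t^*\rangle+\frac\sigma2\|x-x_t^*\|^2. \tag{18}
$$
Take $x=\bar y_t$ and use $\langle w_t,d_t\rangle\ge\sigma\|d_t\|^2$. Summing over $t$ and applying (17), (11) and (16), one obtains
$$
Q\le\tilde V+\rho Y+2\gamma M+24\kappa^2H\rho P\le\tilde V+3\gamma M+25\kappa^2H\rho P. \tag{19}
$$

Strong monotonicity also gives $\|w_t-\sigma d_t\|\le\|w_t\|\le\kappa\sigma\|d_t\|$. Drop the nonnegative terms $\Gamma_t(x)+p^t(x)$ in (18) and minimize the remaining quadratic. This gives
$$
\psi^t(x^*_t)-\min_\Omega\psi^t\le(\vartheta+1)p^t(x^*_t)+\kappa^2\frac\sigma2\|d_t\|^2.
$$
By (11), $M\le\tilde V+\kappa^2Q+\rho Y$. Since $\gamma\le1/2$, inequality (16) then implies $M\le2(\tilde V+\kappa^2Q+H\rho P)$, and so
$$
\gamma M\le\tfrac16(\tilde V+Q+H\rho P).
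$$
Substituting this into (19) gives the bound on $Q$. Substituting it into (16) then gives the bound on $\rho Y$. ∎

### D. Proof of Theorem 1

One has $\|x_{ij,t}-\bar y_{i,t}\|\le e_t$. By (11), replacing every $x_{ij,t}$ by $\bar y_{i,t}$ changes each regret, and the sum of the penalties, by at most $nG\sum_te_t\le\rho Y$. It follows that
$$
\max\{\mathcal{CV}(T),\mathcal{CV}^\circ(T)\}\le\sum_{t,i,j}p^t_{ij}(x_{ij,t})\le\rho Y+Q.
$$

By smoothness,
$$
\sum_j\big(f^t_{ij}(\bar y_{i,t},x^*_{-i,t})-f^t_{ij}(x_t^*)\big)\le\langle F^t_i(x_t^*),d_{i,t}\rangle+\kappa\frac\sigma2\|d_{i,t}\|^2. \tag{20}
$$
Since $\langle F^t(x_t^*),d_t\rangle\le\Gamma_t(\bar y_t)$, summing (20) gives $\mathcal R(T)\le\rho Y+\kappa Q$.

For the individual regret, apply (12) at the point $(x^*_{i,t},\bar y_{-i,t})$ and compare with $\Gamma_t(\bar y_t)$. This gives
$$
\langle F_i^t(x^*_t),d_{i,t}\rangle\le\Gamma_t(\bar y_t)+\vartheta p^t(x_t^*).
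$$
Hence (20) yields $\mathcal R_{ij}(T)\le\rho Y+\kappa Q+\vartheta V_T$.

Finally, by the Cauchy–Schwarz inequality and $\sigma D\le B$,
$$
\frac{\mathcal E(T)^2}{nT}\le\sum_{t,i,j}\|x_{ij,t}-x^*_{i,t}\|^2\le2nD\sum_te_t+2n\sum_t\|d_t\|^2\le\frac{2\rho Y+4nQ}\sigma.
$$
All the claims follow from Lemma 3 and $\rho=\mathcal O(U)$. ∎

### E. Proof of Theorem 2

In Example 1 and in the first construction below, the function $f^t_{ij}+\mu_t^*g^t_{ij}$ equals $(\xi-x^*_{i,t})^2/(2n_i)$ up to a constant. Complementary slackness and $0\le\mu_t^*\le2$ therefore give
$$
\mathcal R(T)+2\,\mathcal{CV}^\circ(T)\ge\frac1{2n_1}\sum_{t,j}(x_{1j,t}-x^*_{1,t})^2. \tag{21}
$$

*The term $U(1+\Phi)$.* This is the standard block construction for delayed feedback (cf. [6]), and it applies with timestamps too. Give the agents of cluster 1 the cost $(\xi-\theta_t)^2/(2n_1)$ and all others the cost $\xi^2/(2n_i)$. Let all constraint functions equal $-1$. Let $\mathcal S_{ij,t}=\{t-U\}$ for $t>U$, with no earlier feedback.

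On each of the first $\lfloor\Phi\rfloor+1$ blocks of $U$ rounds, let $\theta_t$ be an independent uniform element of $\{\pm1/2\}$, and keep it constant afterwards. Then $\Phi_T\le\Phi$ and $V_T=0$. In these blocks the decisions are independent of the current sign. Each such round thus contributes in expectation at least $1/8$ to (21) and at least $1/2$ to $\mathcal E$. Hence both suprema in the theorem are at least
$$
\tfrac1{16}\min\{T,U(1+\Phi)\}. \tag{22}
$$

*The term $V$.* For $V>0$, use Example 1 with $\varepsilon^2=\min\{1,V/T\}$. The decisions of a timestamp-free algorithm have the same distribution in both instances. For every real $x$,
$$
x^2+(x-\varepsilon)^2\ge\varepsilon^2/2,\qquad|x|+|x-\varepsilon|\ge\varepsilon.
$$
Averaging over the two instances, the first supremum is at least $\frac18\min\{T,V\}$ by (21), and the second is at least $\frac12\min\{T,\sqrt{TV}\}$.

*The term $\sqrt{TU\Phi}$.* For $\Phi>0$, use Example 2 with $r=\lceil\sqrt{T/(U\Phi)}\rceil$. Both instances lie in $\mathcal C(U,\Phi,0)$, and their equilibria differ by $1/r$ in every round. The same averaging shows that the second supremum is at least
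$$
\frac T{2r}\ge\frac14\min\{T,\sqrt{TU\Phi}\}.
$$

The theorem follows by taking the larger bound for each supremum and using $\max\{a,b\}\ge(a+b)/2$. ∎

### F. Proof of Corollary 1

Every algorithm satisfies $\mathcal R,\mathcal{CV}^\circ\le G\mathcal E\le GnDT$. Part 1 therefore follows from Theorems 1 and 2.

The lower bound in part 2 is (22). For the upper bound, let the agents forward all labeled functions and play the vGNE of the latest round that they know completely. By round $t$, all feedback received by round $t-n$ has reached everyone, and at most $nU$ of the rounds in $[t-n]$ are incomplete. So for $t>n(U+1)$, every agent plays an equilibrium that is at most $n(U+1)$ rounds old. It follows that $\mathcal E(T)\le n^2(U+1)(D+\Phi_T)$. ∎

### G. Proof of Theorem 3

The following result of Coester and Lee is used; see [14, Theorem 1.3 and the proof of Corollary 1.4]. There is an absolute constant $C$ with this property. On any finite metric space $(X,\mathrm d)$ with initial state $v_0$, some randomized online algorithm chooses $v_t$ after seeing $o_t:X\to[0,\infty)$ so that, for every path $(u_t)$ with $u_0=v_0$,
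$$
S:=\mathbb E\sum_to_t(v_t)\le\sum_t\big(o_t(u_t)+\mathrm d(u_{t-1},u_t)\big),\qquad
\mathbb E\sum_t\mathrm d(v_{t-1},v_t)\le C\log^2|X|\,(S+\operatorname{diam}X). \tag{23}
$$

*Step 1: a substitute for Lemma 1.* Let $\mathcal K\subset\mathbb R^d$ be compact and convex, with diameter $D$. Choose a $(D/T)$-net $X\subset\mathcal K$ with $|X|\le(3T)^d$, and put $H=\max\{2,C\log^2|X|\}$. Suppose that the $h_t$ are convex and $\rho$-Lipschitz, that each $A_t-\sum_{s\le t}h_s$ is $\rho$-Lipschitz, and that $H\eta\rho\le1/12$.

Replace (5) by the following form of the work-function update [15]:
$$
O_0=0,\qquad O_t(\xi)=\max_{\zeta\in X}\big\{O_{t-1}(\zeta)+A_t(\xi)-A_t(\zeta)-\rho\|\xi-\zeta\|\big\},\quad\xi\in X.
$$
Taking $\zeta=\xi$ shows that $o_t=O_t-O_{t-1}\ge0$. Feed these costs to the algorithm of (23), with the metric $\|\xi-\zeta\|/\eta$. Output $y_1=v_0$ and $y_{t+1}=\mathbb Ev_t$, which is a deterministic function of the input.

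Let $\bar h_t=h_t-\min_{\mathcal K}h_t$ and $\Sigma_t=\sum_{s\le t}\bar h_s$. By hypothesis,
$$
A_t(\xi)-A_t(\zeta)-\rho\|\xi-\zeta\|\le\Sigma_t(\xi)-\Sigma_t(\zeta).
$$
Since $\Sigma_{t-1}\le\Sigma_t$, induction gives $\Delta_t:=\Sigma_t-O_t\ge0$. Also, $A_t-O_t$ is a minimum of $\rho$-Lipschitz functions, so $\Delta_t$ is $2\rho$-Lipschitz. Summation by parts gives, for any path $(\xi_t)$ in $X$,
$$
\Big|\sum_t(\bar h_t-o_t)(\xi_t)-\Delta_T(\xi_T)\Big|\le2\rho\sum_{t<T}\|\xi_{t+1}-\xi_t\|. \tag{24}
$$

Given $u_t\in\mathcal K$, let $M=\sum_t\bar h_t(u_t)$ and $P_0=D+\sum_{t<T}\|u_{t+1}-u_t\|$. Round each $u_t$ to $\hat u_t\in X$. This changes the total loss by at most $\rho D$. The rounded path has length at most $2P_0$, or $3P_0$ including the move from $v_0$.

By (24) and $\Delta_T\ge0$, one has $\sum_to_t(\hat u_t)\le M+5\rho P_0$. Then (23) gives
$$
J:=\mathbb E\sum_t\|v_t-v_{t-1}\|\le H(\eta M+5\eta\rho P_0+3P_0+D)\le H(\eta M+5P_0).
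$$
Applying (24) to both $(v_t)$ and $(\hat u_t)$, and using the first part of (23), yields
$$
\mathbb E\sum_t\big(h_t(v_t)-h_t(u_t)\big)\le\rho D+\frac{3P_0}\eta+2\rho(D+2P_0+J)\le2H\eta\rho M+\frac{5P_0}\eta.
$$
By Jensen's inequality, (9) and (10) hold with this $H$ and with $P=5P_0$.

*Step 2: application to the game.* Take $\mathcal K=\Omega\times\mathcal B$ and $D=\operatorname{diam}\mathcal K$. Replace $G$ by $G+1$ in $B$, and choose $\rho$ and $\eta$ by (3). Redefine
$$
p^t_{ij}(x,b)=\big\|[g^t_{ij}(x_i)-b_{ij}]_+\big\|.
$$
For an anchor with $\Omega$-component $\hat x$, replace (2) by
$$
\langle F^s_{ij}(\hat x),x_i\rangle+(\vartheta+1)p^s_{ij}(x,b)+\frac\sigma{2n}\|x-\hat x\|^2.
$$
Run (4) and (8) as for a single cluster of $n$ agents with decision set $\mathcal K$ and mixing matrix $W$, starting from $z_{ij,1}=y_{ij,1}=v_0$. Use Step 1 in place of (5)–(7). Agent $(i,j)$ plays the $\Omega_i$-component of $\mathcal P_{\mathcal K}(z_{ij,t})$.

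Appendix B uses only Lipschitz bounds, mixing and the backlog, so Lemma 2 holds for this single cluster. Each summed surrogate $h^t$ has Lipschitz constant at most $nB\le\rho$, as Step 1 requires. Since the transfers sum to zero, $\|[g^t(x)]_+\|\le p^t(x,b)$, so (12) holds on $\mathcal K$.

In Appendix C, use the comparator $(x_t^*,b_t)$, where $(b_t)$ attains $V_T^\sharp$, and let $d_t$ be the $\Omega$-component of $\bar y_t-(x_t^*,b_t)$. The oscillation bound follows from the Euclidean gradient bound and $D=\operatorname{diam}\mathcal K$. Identity (18) is unchanged, because its linear and quadratic terms involve only $x$. Hence Lemma 3 holds with
$$
\tilde V=(\vartheta+1)\sum_tp^t(x^*_t,b_t),\qquad P=5\Big(D+\Phi_T+\sum_{t<T}\|b_{t+1}-b_t\|\Big).
$$

The estimates of Appendix D for $\mathcal R$ and $\mathcal E$ carry over directly. The inequality $\|[g^t(x)]_+\|\le p^t(x,b)$ at $\bar y_t$, together with (11), gives $\mathcal{CV}^\circ(T)\le\rho Y+Q$. Since $H=\mathcal O(\log^2T)$ and $\rho=\mathcal O(U)$, the theorem follows. ∎

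## References

[1] B. Liu, G. Wen, X. Fang, T. Huang, and G. Chen, "Distributed online generalized Nash equilibrium learning in multi-cluster games: A delay-tolerant algorithm," arXiv:2407.03578, 2024.

[2] K. Lu, G. Li, and L. Wang, "Online distributed algorithms for seeking generalized Nash equilibria in dynamic environments," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] M. Meng, X. Li, Y. Hong, J. Chen, and L. Wang, "Decentralized online learning for noncooperative games in dynamic environments," arXiv preprint, 2021.

[4] K. Quanrud and D. Khashabi, "Online learning with adversarial delays," in *Proc. NeurIPS*, 2015.

[5] Y. Wan, W.-W. Tu, and L. Zhang, "Online strongly convex optimization with unknown delays," arXiv:2103.11354, 2021.

[6] Y. Wan, C. Yao, Y. Ma, M. Song, and L. Zhang, "Non-stationary delayed online convex optimization: From full-information to bandit setting," arXiv:2305.12131.

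[7] H. Qiu, A. Jacobsen, E. Esposito, and M. Zhang, "Parameter-free dynamic regret: Time-varying movement costs, delayed feedback, and memory," arXiv:2602.06902, 2026.

[8] Y. Zhang, R. J. Ravier, V. Tarokh, and M. M. Zavlanos, "Distributed online convex optimization with improved dynamic regret," arXiv:1911.05127, 2019.

[9] N. Eshraghi and B. Liang, "Improving dynamic regret in distributed online mirror descent using primal and dual information," arXiv:2112.03504, 2021.

[10] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[11] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[12] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Mach. Learn.*, vol. 39, 2000.

[13] N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein, "A 2-competitive algorithm for online convex optimization with switching costs," in *Proc. APPROX*, 2015.

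[14] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," in *Proc. COLT*, 2019; numbering as in arXiv:1906.04270.

[15] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, 1992.
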